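\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\STAB}{STAB}
\DeclareMathOperator{\ord}{ord}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{obs}[thm]{Observation}

\begin{document}

\title{Stagnation of the exact subgraph hierarchy for Paley graphs of prime order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The exact subgraph hierarchy (ESH) is a sequence of upper bounds on the stability number of a graph that starts from the Lov\'asz theta function. Gaar and Pucher proved that for the Paley graph of order $q$ it stays at the Lov\'asz theta function up to level $(\sqrt q+3)/2$.

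In this paper, we asymptotically double this range for prime orders. For every sufficiently large prime $p\equiv1\pmod 4$, the ESH gives no improvement up to level $\sqrt p$. We also prove that it does improve on a level of order $\sqrt p\log p$, which locates the first improvement up to a logarithmic factor.

Both results rest on a character sum estimate below the square-root barrier. For every $\varepsilon>0$ there is a $\kappa>0$ such that the Legendre symbol $\chi$ modulo a large prime $p$ satisfies $|\sum_{a\in A,b\in B}\chi(a-b)|\le(\frac12+\varepsilon)|A||B|$ for all sets $A$ and $B$ with at least $p^{1/2-\kappa}$ elements.
\end{abstract}

\section{Introduction}

The stable set problem asks for the largest number $\alpha(G)$ of pairwise non-adjacent vertices in a graph $G$. It is NP-hard, and exact methods for it rely on upper bounds such as the Lov\'asz theta function $\vartheta(G)$~\cite{Lov}, the optimal value of a semidefinite program (SDP). Adams, Anjos, Rendl and Wiegele~\cite{AARW} strengthened this SDP by requiring its solution to be a convex combination of stable sets on every subgraph of order $k$. The resulting bounds $z_k(G)$ form the exact subgraph hierarchy (ESH).

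Gaar and Pucher~\cite{GP} studied the ESH for the Paley graphs $P_q$. They proved that $z_k(P_q)=\vartheta(P_q)=\sqrt q$ for all
\begin{align*}
k\le \ell(q)=\left\lfloor\frac{\sqrt q+3}{2}\right\rfloor,
\end{align*}
and also for $k=\ell(q)+1$ if $q\ge25$ and $\alpha(P_q)<\ell(q)$. They asked whether the latter condition also excludes an improvement on level $\ell(q)+2$. We know of no later extension of this range.

There is an arithmetic obstacle at level $\ell(q)$. If a clique with $\ell(q)$ vertices has a common non-neighbor, then the optimal solution used in~\cite{GP} violates the constraint for these $\ell(q)+1$ vertices. To go further, one has to control subgraphs with fewer than $\sqrt q$ vertices. For sets of this size, neither the eigenvalues nor Karatsuba's estimate for double character sums~\cite{Kar} give nontrivial information. For primes $p$, Hanson and Petridis~\cite{HP} used Stepanov's method to bound the clique number by $\sqrt{p/2}+1$. Recently, Cochrane~\cite{Coc} lowered this to $10p^{2/5}$. He also showed that $|\sum_{a\in A,b\in B}\chi(a-b)|<|A||B|$ whenever $|A|,|B|\ge10p^{2/5}$. This excludes complete bipartite subgraphs, but not nearly complete ones, whereas our argument needs edge densities that are far from $0$ and $1$.

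\medskip\noindent\textbf{Contribution and outline }
We prove three results, all unconditional. First, we show in Theorem~\ref{thm:char} that for large primes $p$ the edge density of $P_p$ between any two sets with at least $p^{1/2-\kappa}$ vertices lies between $\frac14-\varepsilon$ and $\frac34+\varepsilon$, where $\kappa>0$ depends only on $\varepsilon$.

Second, we deduce our main result, Theorem~\ref{thm:main}. For all sufficiently large primes $p\equiv 1\pmod 4$,
\begin{align*}
z_k(P_p)=\vartheta(P_p)\qquad\text{for all } k\le\sqrt p .
\end{align*}
This range is asymptotically twice that of~\cite{GP}. In particular, the question about level $\ell(p)+2$ has a positive answer for large primes. Some lower bound on $p$ is necessary, since the computations in~\cite{GP} show an improvement on level $9$ for $p=197$.

Third, we show in Theorem~\ref{thm:upper} that the stagnation ends soon afterwards. There are constants $c,C>0$ such that, for large primes,
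\begin{align*}
\frac pk\le z_k(P_p)\le C\,\frac{p\log p}{k}\qquad\text{for }\sqrt p\le k\le p^{1/2+c}.
\end{align*}

Section~\ref{sec:back} collects the background. In Section~\ref{sec:char} we prove the character sum estimate, and in Section~\ref{sec:esh} we apply it to the ESH. Section~\ref{sec:concl} discusses what remains open.

\medskip\noindent\textbf{Notation and terminology }
Logarithms are natural, and $y_+=\max(y,0)$. The subgraph of $G$ induced by $I$ is $G_I$, and $X_I$ is the corresponding principal submatrix of $X$. The density between disjoint vertex sets $A$ and $B$ is the number of edges between them divided by $|A||B|$.

We write $K=\F_p(T)$ and $\partial=d/dT$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form. The degree of a vector over $\F_p[T]$ is the largest degree of an entry. The order of a vector at a point is the smallest order of an entry. We identify polynomials in $K[U]$ with their coefficient vectors, so the degree of $f\in\F_p[T,U]$ is its degree in $T$. We say that $f$ vanishes at $b$ if $f(T,b)=0$ in $K$.

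\section{Theoretical background}\label{sec:back}

\subsection{Paley graphs and the Lov\'asz theta function}

Let $p\equiv1\pmod4$ be a prime and $\chi$ the Legendre symbol, so that $\chi(y)=y^{(p-1)/2}$ in $\F_p$. The Paley graph $P_p$ has vertex set $\F_p$, and $a$ and $b$ are adjacent if $\chi(a-b)=1$.

For a graph $G=(V,E)$, the number $\vartheta(G)$ is the maximum of $\sum_i x_i$ subject to
\begin{align}\label{sdp}
X-xx^T\succeq0,\qquad \diag(X)=x,\qquad X_{ij}=0\quad\forall\{i,j\}\in E.
\end{align}
It follows from~\cite{Lov} that $\vartheta(P_p)=\sqrt p$. Gaar and Pucher~\cite[Section~3.1]{GP} verified the following optimal solution.

\begin{lem}\label{lem:opt}
Let $x^*_i=X^*_{ii}=1/\sqrt p$. For $i\ne j$, let $X^*_{ij}=0$ if $i$ and $j$ are adjacent in $P_p$, and $X^*_{ij}=2/(p+\sqrt p)$ otherwise. Then $(x^*,X^*)$ satisfies~\eqref{sdp}.
\end{lem}

\subsection{Exact subgraph hierarchy}

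Let $\STAB^2(G)$ be the convex hull of the matrices $ss^T$, where $s$ runs through the incidence vectors of the stable sets of $G$, including the empty set. The exact subgraph constraint (ESC) for $I\subseteq V$ is $X_I\in\STAB^2(G_I)$. Adding the ESCs for all sets with $|I|=k$ to~\eqref{sdp} gives the optimal value $z_k(G)$. These values are non-increasing in $k$ and lie between $\alpha(G)$ and $\vartheta(G)$, see~\cite{Gaar}.

\subsection{Modules of polynomial vectors}

We use the following standard facts, see Forney~\cite{For}. Every submodule $\cL$ of $\F_p[T]^N$ has a reduced basis, that is, a basis $(v_i)$ with $\deg\sum c_iv_i=\max(\deg c_i+\deg v_i)$ for all $c_i\in\F_p[T]$. We call the numbers $d_i=\deg v_i$ the minima of $\cL$. The elements of degree less than $D$ form an $\F_p$-space of dimension $\sum(D-d_i)_+$. The height $h(\cL)=\sum d_i$ is the largest degree of a maximal minor of any basis. Hence, passing to a submodule of finite $\F_p$-codimension $c$ increases the height by $c$.

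For a subspace $Y\subseteq K^N$ we set $h(Y)=h(Y\cap\F_p[T]^N)\ge0$. If $\omega$ is the exterior product of a basis of $Y$, then $-h(Y)$ is the sum of the orders of $\omega$ at all places of $K$, weighted by their degrees. Equivalently, $Y$ defines a subbundle of degree $-h(Y)$ of the trivial bundle on the projective line. Its fiber $Y(b)\subseteq\F_p^N$ at $b\in\F_p$ consists of the values of those vectors in $Y$ that are regular at $b$.

\begin{obs}\label{obs:der}
Let $0\ne v\in K^N$, and let $W$ be the $K$-span of $v,\partial v,\dots,\partial^{N-1}v$. Then $W$ contains a nonzero vector with derivative zero. If $v$ is a polynomial vector of degree less than $p$, then $W$ is the $K$-span of the coefficients of the powers of $T$ in $v$.
\end{obs}

Indeed, $W$ is stable under $\partial$, so its reduced echelon basis has derivative zero. The coefficients of $v$ are recovered one at a time, starting from its highest nonzero derivative.

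\section{Character sums below the square root}\label{sec:char}

In this section we use Stepanov's method~\cite{Ste}. From Cochrane~\cite{Coc} we take the idea of multiplying Taylor expansions on a grid and differentiating the resulting relations. He works with $B\times B$ and with sets on which $\chi(a-b)$ is constant. To allow almost a quarter of the values to be wrong, we use error locators as in the decoder of Welch and Berlekamp~\cite{WB}. We combine them with high tensor powers and large deviations, as Faltings and W\"ustholz~\cite{FW} did for the subspace theorem.

\subsection{Derivatives on a grid}

Let $B_1,\dots,B_r\subseteq\F_p$ be pairwise disjoint, let $\cB=B_1\times\dots\times B_r$, and let $d$ be an integer with $p/3\le d\le p/2$. Vectors in $K^\cB$ are multiplied entrywise. For $u\in\cB$ we set
\begin{align*}
\Phi_u=\prod_{\nu=1}^r(T-u_\nu)^d,\qquad\text{and}\qquad
\nabla=\Phi\,\partial\,\Phi^{-1}=\partial-\sum_{\nu=1}^r\frac{d}{T-u_\nu}.
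\end{align*}
The slice of $b\in B_\nu$ is $\{u\in\cB: u_\nu=b\}$, and $\pi_b$ is the projection onto these coordinates. For a subspace $Y\subseteq K^\cB$, let $\sigma_b(Y)$ be the dimension of the space of vectors in $Y(b)$ that are supported on the slice. Let $\sigma(Y)$ be the sum of $\sigma_b(Y)$ over all $b\in\bigcup_\nu B_\nu$. The next observation is immediate from the formula for $\nabla$.

\begin{obs}\label{obs:euler}
Let $Z=T-b$ and $m\in\mathbb Z$. Suppose that, at $b$, the vector $v$ is regular on the slice and has order at least $m$ off the slice. Then $(Z\nabla-m)v$ has order at least $m+1$ off the slice. On the slice it is regular, with value $-(d+m)(\pi_bv)(b)$.
\end{obs}

We first show that a space with large $\sigma$ and generators of low degree grows under differentiation. The proof is a degree count of the kind behind the Pl\"ucker formulas for osculating spaces.

\begin{lem}\label{lem:growth}
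Let $Y_0\subseteq K^\cB$ be spanned by polynomial vectors of degree at most $L$, and let $Y_{j+1}=Y_j+\nabla Y_j$. If $1\le J<p-d$, then
\begin{align*}
J\,\sigma(Y_0)\le(L+rJ)\dim Y_J.
\end{align*}
\end{lem}

\begin{proof}
We bound $h(Y_J)$ from both sides. Let $\cG_j$ be the quotient bundle $Y_j/Y_{j-1}$, where $Y_{-1}=0$. The operator $\nabla$ induces a surjective $K$-linear map from the generic fiber of $\cG_j$ to that of $\cG_{j+1}$. This map is regular outside $\bigcup_\nu B_\nu$, including at infinity. At $b\in\bigcup_\nu B_\nu$ it has at most a simple pole, and the residue is induced by $-d\pi_b$. The residue therefore has rank $\dim\pi_bY_j(b)-\sigma_b(Y_j)$. Applying $(T-b)\nabla$ shows that $\pi_bY_j(b)\subseteq Y_{j+1}(b)$, so this rank is at most $\sigma_b(Y_{j+1})-\sigma_b(Y_j)$.

The rank of the residue bounds the pole order of every minor. By the Cauchy--Binet formula, the minors of the composite map from $\cG_0$ to $\cG_j$ have poles of order at most $\sigma_b(Y_j)-\sigma_b(Y_0)$ at $b$. Choose polynomial vectors of degree at most $L$ in $Y_0$ whose images form a basis of $Y_j/Y_{j-1}$. The exterior product of the images is a nonzero rational section of $\det\cG_j$. Counting its poles gives
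\begin{align*}
-\deg\cG_j\le L\dim(Y_j/Y_{j-1})+\sigma(Y_j)-\sigma(Y_0).
\end{align*}
Summing over $0\le j\le J$, we obtain
\begin{align}\label{hupper}
h(Y_J)\le L\dim Y_J+\sum_{j=1}^J\sigma(Y_j)-J\sigma(Y_0).
\end{align}

For the other direction, let $\Lambda_u=\prod_\nu(T-u_\nu)^J$. Fix $b$ and put $Z=T-b$. Let $S_j$ consist of the vectors in $Y_j(b)$ that are supported on the slice, and choose a basis of $Y_J(b)$ adapted to $S_1\subseteq\dots\subseteq S_J$. If a basis vector $w$ first appears in $S_j$, we lift it to a regular vector in $Y_j$ and apply $Z\nabla-m$ for $m=1,\dots,J-j$ in turn. The numbers $d+m$ are nonzero in $\F_p$. After scaling, Observation~\ref{obs:euler} thus gives a regular lift $v\in Y_J$ of $w$ with $\ord_b(\Lambda v)\ge J-j+1$. We lift the other basis vectors to arbitrary regular vectors in $Y_J$.

It follows that $\Lambda$ raises the order of the exterior product at $b$ by at least $\sum_{j=1}^J\sigma_b(Y_j)$. It lowers the order at infinity by $rJ\dim Y_J$, and it changes no order outside $\bigcup_\nu B_\nu$ and infinity. Hence
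\begin{align*}
0\le h(\Lambda Y_J)\le h(Y_J)+rJ\dim Y_J-\sum_{j=1}^J\sigma(Y_j).
\end{align*}
Together with~\eqref{hupper}, this proves the lemma.
\end{proof}

Generators of low degree are supplied by the next lemma, which is related to the subspace designs of Guruswami and Kopparty~\cite{GK}.

\begin{lem}\label{lem:mult}
Let $B\subseteq\F_p$ with $|B|\le n$, let $1\le e\le n$ and $J\ge0$, and suppose that $L=n(J+e)/e<p$. Then $\{f\in K[U]:\deg_Uf<e\}$ is spanned over $K$ by polynomials $f\in\F_p[T,U]$ of degree at most $L$ with
\begin{align}\label{divis}
(T-b)^J\mid f(T,b)\qquad\forall b\in B.
\end{align}
\end{lem}

\begin{proof}
Counting coefficients gives an $f_0\ne0$ of degree at most $L$ with $\deg_Uf_0<e$ that satisfies~\eqref{divis} with $J+e$ in place of $J$. The polynomials $\partial^if_0$ with $i<e$ satisfy~\eqref{divis}. By Observation~\ref{obs:der}, their span $W$ is the $K$-span of the space $R\subseteq\F_p[U]$ generated by the coefficients of $f_0$. The set $N$ of common zeros of $R$ in $B$ has fewer than $e$ elements. It therefore suffices to represent every $\psi\in\F_p[U]$ with $\deg_U\psi<e$ that is nonzero at no more than one point of $N$.

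Choose a nonzero $c\in\F_p[T]$ of degree at most $J$ such that $c\psi$ satisfies the conditions~\eqref{divis} for $b\in N$. By the Chinese remainder theorem, there is a $g\in R[T]$ such that $c\psi+g$ satisfies all of them. Write $g=\sum_{i<e} c_i\partial^if_0$ with $c_i\in K$, and subtract from each $c_i$ its polynomial part. The new $g$ is a polynomial in $W$ of degree at most $L$, and $c\psi+g$ still satisfies~\eqref{divis}. Thus $\psi$ lies in the required span.
\end{proof}

We now combine the two lemmas by induction on $r$. Given $\beta$ and $n$, we call a monomial $u^{\mathbf a}=\prod_\nu u_\nu^{a_\nu}$ small if $a_\nu<\beta n$ for all $\nu$.

\begin{prop}\label{prop:fill}
Let $0<\beta<1/2$ and $C=\lceil15/\beta^2\rceil$. Suppose that $n/3\le|B_\nu|\le n$ for all $\nu$ and that $r\le\beta n/3$. Let $D\ge n$ be an integer with $C^rD<p/3$. For $b\in\bigcup_\nu B_\nu$, let $f_b\in\F_p[T]$ be nonzero of degree at most $D$, and set $y_u=\Phi_u^{-1}\prod_\nu f_{u_\nu}$. Then the vectors $u^{\mathbf a}\partial^jy$ with $u^{\mathbf a}$ small and $j\le C^rD$ span a $K$-space of dimension at least $(1-\beta)^{2r}|\cB|$.
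\end{prop}

\begin{proof}
The case $r=0$ is trivial. Let $r\ge1$, $J_0=C^{r-1}D$ and $w=\Phi y$. Let $Y[J]$ be the span of the vectors $u^{\mathbf a}\nabla^jw=\Phi u^{\mathbf a}\partial^jy$ with $u^{\mathbf a}$ small and $j\le J$.

We first bound $\sigma(Y[6J_0])$ from below. Fix $\nu$, and let a prime indicate that the factor $B_\nu$ is omitted. By induction, the matrix with rows $u'^{\mathbf a}\nabla'^jw'$, $j\le J_0$, has a nonzero minor $\Delta$ of size $\rho\ge(1-\beta)^{2r-2}|\cB'|$. Its entries are regular on $B_\nu$. Multiplying column $u'$ by $\prod_{i\ne\nu}(T-u_i)^{J_0}$ turns them into polynomials of degree at most $2rJ_0$. Therefore
\begin{align}\label{minor}
\sum_{b\in B_\nu}\ord_b\Delta\le2rJ_0\rho.
\end{align}

Let $b\in B_\nu$ and $Z=T-b$. By the Smith normal form at $b$, there are at least $\rho-\ord_b\Delta/(2J_0)$ combinations $v'=\sum c_{\mathbf aj}u'^{\mathbf a}\nabla'^jw'$ with $\ord_bc_{\mathbf aj}\ge-2J_0$ that are regular at $b$ and have independent values there. For each of them, let
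\begin{align*}
v=Z^{-d}\Phi\sum c_{\mathbf aj}\,u'^{\mathbf a}\,\partial^j\bigl(Z^dy/f_b\bigr).
\end{align*}
By the Leibniz rule, $v\in Y[J_0]$. On the slice of $b$ we have $v=v'$. Off the slice, the order of $v$ at $b$ is at least $-2J_0-J_0-D\ge-4J_0$. We apply $Z\nabla-m$ for $m=-4J_0,\dots,0$ in turn. As $4J_0<d$, Observation~\ref{obs:euler} yields a regular vector in $Y[6J_0]$ whose value at $b$ is supported on the slice and is a nonzero multiple of $v'(b)$. With~\eqref{minor} we get
\begin{align*}
\sum_{b\in B_\nu}\sigma_b(Y[6J_0])\ge(|B_\nu|-r)\rho\ge(1-\beta)^{2r-1}|\cB|.
\end{align*}
Hence $\sigma(Y[6J_0])\ge r(1-\beta)^{2r-1}|\cB|$.

Next, we apply Lemma~\ref{lem:mult} to each $B_\nu$, with $e=\lceil\beta n\rceil$ and $J=6J_0$. It shows that $Y[6J_0]$ is spanned by vectors $\prod_\nu g_\nu(T,u_\nu)\cdot\nabla^jw$, where $g_\nu$ satisfies~\eqref{divis} and has degree at most $7J_0/\beta$. These are polynomial vectors of degree at most $L=8rJ_0/\beta$. For $J=\lceil8J_0/\beta^2\rceil$ we have $L\le\beta rJ$ and $6J_0+J\le C^rD$. Lemma~\ref{lem:growth} now gives
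\begin{align*}
\dim Y[6J_0+J]\ge\frac{\sigma(Y[6J_0])}{r(1+\beta)}\ge(1-\beta)^{2r}|\cB|,
\end{align*}
which completes the induction.
\end{proof}

\subsection{Error locators}\label{sec:loc}

Fix $0<\gamma\le1/50$. For a large integer $n$ we set
\begin{align*}
\beta=\gamma^2/10,\qquad t=\lfloor\gamma n\rfloor,\qquad e=\lfloor(\tfrac12-2\gamma)n\rfloor.
\end{align*}
We consider a set $A\subseteq\F_p$ and a family of $n$-element subsets of $\F_p\setminus A$, called blocks. We assume that for every block $B$ and every $a\in A$, the set of errors $E_a=\{b\in B:\chi(a-b)=-1\}$ satisfies
\begin{align}\label{errors}
|E_a|\le(\tfrac14-5\gamma)n.
\end{align}

For a block $B$, a set $S\subseteq A$ and an integer $m\ge0$, let $\cL_m(S)$ be the module of all $f\in\F_p[T,U]$ with
\begin{align*}
\deg_Uf<e-m\qquad\text{and}\qquad(T-a)^{t+m}\mid f(T,b)\quad\forall a\in S,\ b\in E_a.
\end{align*}
For $m\ge1$, the identity, multiplication by $U$ and $\partial$ all map $\cL_m(S)$ into $\cL_{m-1}(S)$ without raising degrees. A locator for $S$ is an element of $\cL_0(S)$ of degree at most $(\frac12-3\gamma)t|S|$.

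Locators exist by counting coefficients, but their degree is too large for our use of Proposition~\ref{prop:fill}. We need an element of much smaller degree in their $K$-span. We call the block $B$ \emph{$(S,D)$-good} if there are a set $N\subseteq B$ with $|N|\le n/2$, a polynomial $f\in\F_p[T,U]$ of degree at most $D$, and a $\psi\in K[U]$ with $\partial\psi=0$ such that
\begin{itemize}
\item[(a)] $\psi f$ is a $K$-linear combination of locators for $S$ that vanish on $N$, and
\item[(b)] $\psi f$ vanishes at no more than $2\beta n$ points of $B\setminus N$.
\end{itemize}

\begin{lem}\label{lem:good}
Let $H=\lceil100/(\beta\gamma^4)\rceil$, and let $|A|\ge s_0>\dots>s_H\ge1$ be integers. Suppose that $n$ and all ratios $s_i/s_{i+1}$ are sufficiently large in terms of $\gamma$. Then there are an index $i<H$ and a set $S\subseteq A$ with $|S|=s_i$ such that at least a third of the blocks are $(S,ns_{i+1})$-good.
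\end{lem}

\begin{proof}
Let $M=\lfloor\beta\gamma t/5\rfloor$. We choose, independently and uniformly at random, a block, an ordering $a_1,a_2,\dots$ of $A$, and integers
\begin{align*}
m\in\{M,2M,\dots,\lceil3/\beta\rceil M\},\qquad
\mu\in[(\tfrac12-5\gamma)t,(\tfrac12-4\gamma)t].
\end{align*}
Note that $m+M\le\gamma t$. Let $A_j=\{a_1,\dots,a_j\}$, and let $Y_{m,j}$ be the $K$-span of the elements of $\cL_m(A_j)$ of degree at most $\mu j$.

For a $K$-space $Y$ of polynomials with $U$-degree less than $e-m$, let $c_a(Y)$ be the $\F_p$-codimension of $Y\cap\cL_m(\{a\})$ in $Y\cap\F_p[T,U]$. Put $\delta_a(Y)=\mu\dim Y-c_a(Y)$, so that $|\delta_a(Y)|\le n^2$. By the Chinese remainder theorem,
\begin{align}\label{crt}
h(Y\cap\cL_m(S))=h(Y)+\sum_{a\in S}c_a(Y).
\end{align}

\emph{Step 1: adding one point.} Let $d_l$ be the minima of $\cL_m(A_j)$, with reduced basis $(v_l)$. Put $g_j=\sum_l(\mu j-d_l)_+$, and let $w_j$ be the number of $l$ with $|d_l-\mu j|\le n$. The elements of $\cL_m(A_j)$ of degree less than $\mu(j+1)$ form an $\F_p$-space $V$ with
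\begin{align*}
\dim V\le g_j+\mu(\dim Y_{m,j}+w_j).
\end{align*}
Let $a=a_{j+1}$, and consider the map $f\mapsto(f(T,b)\bmod(T-a)^{t+m})_{b\in E_a}$. Its kernel on $V$ has dimension $g_{j+1}$. Since $a\notin A_j$, the image of $Y_{m,j}\cap\cL_m(A_j)$ has dimension $c_a(Y_{m,j})$. This image is spanned by the images of $v_l,Tv_l,\dots,T^{n-1}v_l$ for $d_l\le\mu j$, and all but at most $nw_j$ of these vectors lie in $V$. Hence
\begin{align*}
g_{j+1}-g_j\le\delta_{a_{j+1}}(Y_{m,j})+2nw_j.
\end{align*}
The minima do not depend on $\mu$, so $\E w_j=O_\gamma(1+n/(j+1))$. Let $\Delta_s$ be the average of $\E\,\delta_{a_{j+1}}(Y_{m,j})$ over $0\le j<s$. As $g_0=0$, we obtain
\begin{align}\label{gs}
\E g_s\le s\Delta_s+O_\gamma(ns+n^2\log(2s)).
\end{align}

\emph{Step 2: choosing the scale.} Since $|\Delta_s|\le n^2$, there is an $i<H$ such that $s=s_i$ and $s'=s_{i+1}$ satisfy $\Delta_s-\Delta_{s'}\le2n^2/H$. Choose $j\in\{0,\dots,s'-1\}$ uniformly and independently, and put $S=A_s$ and $Y=Y_{m,j}$. Let $d'_l$ be the minima of $Y\cap\cL_m(S)$. We have $\sum_l(\mu s-d'_l)_+\le g_s$, so~\eqref{crt} gives
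\begin{align}\label{excess}
\sum_l(d'_l-\mu s)_+\le g_s-\sum_{a\in S}\delta_a(Y)+h(Y).
\end{align}
Here $h(Y)\le s'n^2$. Given $A_j$, all later points of the ordering have the same distribution, so $\E\sum_{a\in S}\delta_a(Y)\ge s\Delta_{s'}-2s'n^2$. By~\eqref{gs}, the left side of~\eqref{excess} has expectation at most $(2/H+o(1))sn^2$. With probability at least $2/3$ it is at most $7sn^2/H$. In that case, at most $7n^2/(H\gamma t)\le M/2$ of the $d'_l$ exceed $(\mu+\gamma t)s$, and we note that $(\mu+\gamma t)s\le(\frac12-3\gamma)ts$.

Let $N_m$ be the set of points of $B$ at which all of $Y_{m,j}$ vanishes. These sets increase with $m$, so $|N_{m+M}\setminus N_m|\le\beta n$ with probability at least $2/3$. Thus there is an ordering for which at least a third of the blocks admit a choice of $m$, $\mu$ and $j$ such that both events occur. We fix such a block and such a choice.

\emph{Step 3: finding $f$ and $\psi$.} By~\eqref{errors},
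\begin{align*}
\mu(e-m-M)\ge(\tfrac12-5\gamma)(\tfrac12-3\gamma)tn\ge(t+m+M)|E_a|\qquad\forall a\in A.
\end{align*}
Counting coefficients therefore shows that $Y_{m+M,j}\ne0$. In particular, $N=N_m$ has fewer than $e$ elements. An $\F_p$-space is not a union of $n<p$ proper subspaces. So there is an $f\in\cL_{m+M}(A_j)$ of degree at most $\mu j\le ns'$ that vanishes at no point of $B\setminus N_{m+M}$.

For $0\le l\le M$, let $W_l$ be the $K$-span of those locators for $S$ that lie in $\cL_{m-l}(S)$ and vanish on $N$. Then $W_l+UW_l+\partial W_l\subseteq W_{l+1}$ for $l<M$. By Step~2, $Y\cap W_0$ has codimension at most $\rho=\lfloor M/2\rfloor$ in $Y$.

Let $V_l$ be the $K$-span of all $U^{l_1}\partial^{l_2}f$ with $l_1+l_2\le l$. Then $V_l\subseteq Y$ for $l\le M$, so $V_{l+1}\subseteq V_l+W_0$ for some $l\le\rho$. For $V'=V_l$ we thus have
\begin{align}\label{closed}
UV'+\partial V'\subseteq V'+W_0.
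\end{align}
Choose a complement of $V'\cap W_0$ in $V'$. Multiplication by $U$, followed by projection along $W_0$, is an endomorphism of this complement. Let $\phi\in K[U]$ be its characteristic polynomial. Then $\deg_U\phi\le\rho$, and the Cayley--Hamilton theorem gives $\phi V'\subseteq W_\rho$.

We now use the identity $(\partial\phi_1)v=\partial(\phi_1v)-\phi_1\partial v$ for $\phi_1=\phi,\partial\phi,\dots$ in turn. By~\eqref{closed} and $\phi_1W_0\subseteq W_\rho$, it yields $(\partial^l\phi)V'\subseteq W_{\rho+l}$ for $0\le l\le\rho$. By Observation~\ref{obs:der}, the span of these derivatives contains a $\psi\ne0$ with $\partial\psi=0$. Then $\psi f\in W_M$, which is~(a). Since $\psi$ has at most $\rho\le\beta n$ roots, (b) holds as well.
\end{proof}

\subsection{The character sum estimate}

We are now ready to construct the auxiliary polynomials.

\begin{thm}\label{thm:char}
For every $\varepsilon>0$ there is a $\kappa>0$ such that for all sufficiently large primes $p$ and all $A,B\subseteq\F_p$ with $|A|,|B|\ge p^{1/2-\kappa}$,
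\begin{align*}
\Bigl|\sum_{a\in A}\sum_{b\in B}\chi(a-b)\Bigr|\le\Bigl(\frac12+\varepsilon\Bigr)|A||B|.
\end{align*}
\end{thm}

\begin{proof}
We may assume that $\varepsilon\le1/2$. Let $\gamma=\varepsilon/25$, and take $\beta$, $C$ and $H$ as above. Set $\kappa_i=5\kappa(2+2\gamma^{-2}\log C)^i$, and choose $\kappa$ such that $\kappa_H=1/4$. Let $n=\lfloor p^{1/2-2\kappa}\rfloor$.

Suppose that the inequality fails. After multiplying $A$ and $B$ by a non-square if necessary, the sum is positive. Then at least $\varepsilon|A|/2$ elements $a\in A$ satisfy $\sum_b\chi(a-b)\ge(1+\varepsilon)|B|/2$. Each of them has at most $(1-\varepsilon)|B|/4$ errors in $B$. We replace $A$ by $n=o(|B|)$ of these elements and choose $\lfloor\log^2p\rfloor$ disjoint random $n$-element subsets of $B\setminus A$ as blocks. By Hoeffding's inequality for sampling without replacement~\cite{Hoe} and a union bound, some choice satisfies~\eqref{errors}.

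We apply Lemma~\ref{lem:good} with $s_i=\lfloor p^{1-\kappa_i}/n\rfloor$ and obtain $i$ and $S$. Let
\begin{align*}
r=\lceil2\gamma^{-2}\kappa_i\log p\rceil,\quad J=\lfloor\gamma t|S|\rfloor,\quad D=ns_{i+1},\quad d=\frac{p-1}2-t.
\end{align*}
Then $J=(\gamma^2+o(1))p^{1-\kappa_i}$ and $C^rD\le Cp^{1-2\kappa_i}$. For large $p$ this gives
\begin{align}\label{params}
C^rD\le J\le p/4\qquad\text{and}\qquad p/J<\exp(\gamma^2r).
\end{align}
Choose $r$ blocks that are $(S,D)$-good, with data $N_\nu$, $f_\nu$ and $\psi_\nu$. Let $B_\nu$ be the $\nu$-th block with $N_\nu$ removed, and let $\cB=\prod_\nu B_\nu$.

\emph{Step 1: the auxiliary vectors.} Let $R_\nu\subseteq\F_p^{B_\nu}$ consist of the restrictions of the polynomials in $\F_p[U]$ of $U$-degree less than $\lfloor n/2\rfloor$ that vanish on $N_\nu$. Then $\dim R_\nu\le|B_\nu|/2$. Extend a basis of $R_\nu$ to a basis of $\F_p^{B_\nu}$. Let $\cQ\subseteq\F_p^\cB$ be spanned by those tensor products of basis vectors in which at least $(\frac12+\gamma)r$ factors lie in the spaces $R_\nu$. By Hoeffding's inequality, $\dim\cQ\le\exp(-2\gamma^2r)|\cB|$.

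Consider all vectors $g$ orthogonal to $\cQ$ that have the form
\begin{align*}
g_u=\lambda_u\prod_\nu(T-u_\nu)^{d+J},\qquad\lambda_u\in\F_p[T],\quad\deg\lambda_u<rJ.
\end{align*}
There are $rJ|\cB|$ unknown coefficients and at most $rp\dim\cQ$ linear conditions. Let $\mathcal V$ be the $K$-span of the solutions. The projection of $\mathcal V$ onto some $\dim\mathcal V$ coordinates is injective, so the solutions form an $\F_p$-space of dimension at most $rJ\dim\mathcal V$. With~\eqref{params} we get
\begin{align}\label{rank}
\dim\mathcal V^\perp\le\frac pJ\dim\cQ<\exp(-\gamma^2r)|\cB|.
\end{align}

\emph{Step 2: vanishing.} Let $a\in S$ and $Z=T-a$. For $b\ne a$, Euler's criterion and the binomial series give
\begin{align*}
(T-b)^{-d}\equiv\chi(a-b)\,G(T,b)\pmod{Z^t},\qquad G=\sum_{j<t}\binom{-d}{j}Z^j(a-U)^{t-j}.
\end{align*}
For each $\nu$, let $F_\nu$ be a locator for $S$ that vanishes on $N_\nu$, multiplied by a power of $U$ with exponent less than $\beta n$. At the errors of $a$ we have $F_\nu(T,b)\equiv0\pmod{Z^t}$. Thus
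\begin{align*}
F_\nu(T,b)(T-b)^{-d}\equiv F_\nu(T,b)\,G(T,b)\pmod{Z^t}\qquad\forall b\in B_\nu.
\end{align*}
As $\deg_U(F_\nu G)<\lfloor n/2\rfloor$, the vector on the left is the sum of an element of $R_\nu[T]$ and a vector of order at least $t$ at $a$. Let $F_u=\prod_\nu F_\nu(T,u_\nu)$. Expanding the tensor product, we see that $\Phi^{-1}F$ is the sum of an element of the $K$-span of $\cQ$ and a vector of order at least $(\frac12-\gamma)rt$ at $a$.

Let $g$ be a solution from Step~1 and $j\le J$. Since $\cQ$ consists of constant vectors, $\partial^jg$ is orthogonal to $\cQ$. Hence $\langle\partial^jg,\Phi^{-1}F\rangle$ has order at least $(\frac12-\gamma)rt$ at every $a\in S$. On the other hand, it is a polynomial of degree less than
\begin{align*}
2rJ+(\tfrac12-3\gamma)rt|S|\le(\tfrac12-\gamma)rt|S|.
\end{align*}
It is therefore zero.

\emph{Step 3: the contradiction.} Let $y_u=\Phi_u^{-1}\prod_\nu f_\nu(T,u_\nu)$ and $\Psi_u=\prod_\nu\psi_\nu(T,u_\nu)$. By Step~2 and property~(a), we have $\langle\partial^jg,u^{\mathbf a}\Psi y\rangle=0$ for all solutions $g$, all small $u^{\mathbf a}$ and all $j\le J$. Since $\partial\Psi=0$, the Leibniz rule shows that
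\begin{align*}
\Psi u^{\mathbf a}\partial^jy\in\mathcal V^\perp\qquad\text{for all small $u^{\mathbf a}$ and all $j\le J$.}
\end{align*}
We restrict these vectors to the subgrid on which no $\psi_\nu f_\nu$ vanishes. By property~(b), its $\nu$-th side has at least $(1-4\beta)|B_\nu|\ge n/3$ points. There $\Psi$ is invertible, and Proposition~\ref{prop:fill} applies because of~\eqref{params}. Hence
\begin{align*}
\dim\mathcal V^\perp\ge(1-\beta)^{2r}(1-4\beta)^r|\cB|\ge\exp(-\gamma^2r)|\cB|,
\end{align*}
which contradicts~\eqref{rank}.
\end{proof}

From now on, $\kappa$ denotes the constant that belongs to $\varepsilon=0.02$.

\begin{cor}\label{cor:dens}
For all sufficiently large primes $p\equiv1\pmod4$, the density between any two disjoint sets with at least $p^{1/2-\kappa}$ vertices lies in $[0.24,0.76]$, both in $P_p$ and in its complement.
\end{cor}

\section{The exact subgraph hierarchy for Paley graphs of prime order}\label{sec:esh}

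Gaar and Pucher verify the ESCs up to level $\ell(q)$ by giving the value $X^*_{ij}$ to each stable pair $\{i,j\}$ and filling up with single vertices and the empty set. We keep this scheme, but cover the pairs by larger stable sets, which use less of the diagonal. These are cliques of the complement.

\subsection{Fractional clique decompositions}

A decomposition of a graph $\Gamma$ assigns weights $\lambda_Q\ge0$ to the cliques with $|Q|\ge2$ such that the cliques containing any given edge have total weight $1$. The load of a vertex is the total weight of the cliques containing it.

We use two standard tools, see~\cite[Chapter~2]{Zhao}. By Szemer\'edi's regularity lemma, for every $\varepsilon>0$ there is an $m_0$ such that every graph of sufficiently large order $k$ has a partition $V_0,\dots,V_m$ with $1/\varepsilon\le m\le m_0$, $|V_0|\le\varepsilon k$ and $|V_1|=\dots=|V_m|$, in which all but $\varepsilon m^2$ pairs $(V_i,V_j)$ with $1\le i<j\le m$ are $\varepsilon$-regular. For the counting lemma, assign the vertices of a graph $F$ to classes such that its edges go to regular pairs. Then the proportion of homomorphisms among the maps respecting this assignment differs from the product of the corresponding densities by at most $\varepsilon|E(F)|$. Transferring fractional packings through a regular partition goes back to Haxell and R\"odl~\cite{HR}.

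\begin{lem}\label{lem:dec}
There is a $\zeta>0$ such that the following holds for all sufficiently large $k$. Let $\Gamma$ be a graph of order $k$ in which the density between any two disjoint sets with at least $\zeta k$ vertices lies in $[0.24,0.76]$. Then $\Gamma$ has a decomposition in which every load is at most $k/2$.
\end{lem}

\begin{proof}
It suffices to weight the cliques with $|Q|\ge3$ such that every edge receives total weight at most $1$. If we then give each edge the weight that it lacks, the load of $v$ is
\begin{align*}
\deg(v)-\sum_{Q\ni v}(|Q|-2)\lambda_Q.
\end{align*}
We call the sum the saving at $v$. Take a regular partition for a small constant $\varepsilon$, with class size $L$ and densities $d_{ij}$, and let $\zeta=1/(2m_0)$. Below, $o(1)$ tends to zero with $\varepsilon$, and $k$ is large in terms of $\varepsilon$.

\emph{Step 1: weights on sets of classes.} Write $d_{ij}=0.24+0.52h_{ij}$ for $i\ne j$, so that $0\le h_{ij}\le1$, and let $h_{ii}=0$. Let $\delta_i=\frac1m\sum_jh_{ij}$, and let $\bar\delta$ be the average of the $\delta_i$. For every index $l$ and every pair $\{i,j\}$ not containing $l$, we add the weight $\delta_lh_{li}h_{lj}/(5m)$ to the set $\{l,i,j\}$. Every set of $50$ indices gets the weight $(0.23-\bar\delta/5)/\binom{m-2}{48}$. The resulting weights $w_S$ satisfy
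\begin{align}\label{capacity}
\sum_{S\ni i,j}w_S\le\frac{\bar\delta}5+\frac25h_{ij}+\Bigl(0.23-\frac{\bar\delta}5\Bigr)\le0.99\,d_{ij}
\end{align}
for all $i\ne j$. Furthermore,
\begin{align*}
\frac1m\sum_{S\ni i}(|S|-2)w_S\ge\frac{\delta_i^3}{10}+\frac1{5m}\sum_lh_{li}\delta_l^2+0.225-\frac{\bar\delta}5-o(1),
\end{align*}
where the first two terms count the triples in which $i$ is or is not the distinguished index. We also have
\begin{align*}
\bar\delta-\frac1m\sum_lh_{li}\delta_l^2=\frac1m\sum_l\bigl((1-h_{li})\delta_l+h_{li}\delta_l(1-\delta_l)\bigr)\le1-\frac34\delta_i.
\end{align*}
Consequently,
\begin{align}\label{reduced}
\frac1m\Bigl(\sum_{j\ne i}d_{ij}-\sum_{S\ni i}(|S|-2)w_S\Bigr)
&\le0.215+0.37\delta_i-0.1\delta_i^3+o(1)\nonumber\\
&\le0.485+o(1).
\end{align}

\emph{Step 2: weights on cliques.} By~\eqref{capacity}, the weights $w_S$ sum to at most $m^2$, and the sets containing an irregular pair contribute at most $\varepsilon m^2$. For every other $S$, we give each clique with exactly one vertex in each class of $S$, and no further vertices, the weight $w_SL^{2-|S|}/\prod_{\{i,j\}\subseteq S}d_{ij}$.

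We apply the counting lemma to a clique, and to two cliques glued along an edge or along a vertex. The resulting first and second moments show the following for $i,j\in S$. Each edge between $V_i$ and $V_j$ receives $w_S/d_{ij}$ from these cliques, and each vertex of $V_i$ receives $w_SL$, up to errors whose absolute values sum to $o(w_SL^2)$.

Summed over all $S$, these errors are $o(k^2)$. By~\eqref{capacity}, we can therefore lower the clique weights by $o(k^2)$ in total such that every edge receives at most $0.99$. By regularity, each $v\in V_i$ has degree $L\sum_{j\ne i}d_{ij}$, again up to errors whose absolute values sum to $o(k^2)$. So~\eqref{reduced} shows that the set $W$ of vertices with load above $0.49k$ has size $o(k)$.

\emph{Step 3: the vertices of $W$.} We delete the vertices of $W$ from all weighted cliques and discard the cliques that are left with fewer than three vertices. This raises each load outside $W$ by at most $|W|$.

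Then we process each $v\in W$ one hundred times. Each time, we choose a maximal family of vertex-disjoint triangles among the neighbors of $v$ outside $W$, avoiding all edges of earlier families. Each triangle, together with $v$, gets the weight $0.01$. Every edge now receives at most $1$.

By the density assumption, every set of at least $k/10$ vertices contains $\Omega(k^3)$ triangles. Indeed, split it into three nearly equal parts. All but $2\zeta k$ vertices of the first part are adjacent to at least a fifth of each of the other two, and the density between these neighborhoods is at least $0.24$. The families use only $o(k^2)$ edges, which lie in $o(k^3)$ triangles. Hence each family misses fewer than $k/10$ of the neighbors of $v$ outside $W$. The saving at $v\in W$ is thus at least $\frac23(\deg(v)-|W|-k/10)$, and its load is at most $0.4k+o(k)$. The new cliques raise no load, so all loads are at most $k/2$ if $\varepsilon$ is small enough.
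\end{proof}

\subsection{No improvement up to level $\sqrt p$}

We can now prove our main result.

\begin{thm}\label{thm:main}
Let $p\equiv1\pmod4$ be a sufficiently large prime. Then
\begin{align*}
z_k(P_p)=\vartheta(P_p)=\sqrt p\qquad\text{for all } k\le\sqrt p.
\end{align*}
Moreover, $z_k(P_p)\ge p/k$ for all $\sqrt p\le k\le p$.
\end{thm}

\begin{proof}
By monotonicity, we may assume that $\lfloor\sqrt p\rfloor\le k\le p$. With $(x^*,X^*)$ from Lemma~\ref{lem:opt} and $\tau=\min(1,\sqrt p/k)$, we set
\begin{align*}
x=\tau x^*,\qquad X=\tau^2X^*+(\tau-\tau^2)\Diag(x^*).
\end{align*}
Then $(x,X)$ satisfies~\eqref{sdp} and has the objective value $\min(\sqrt p,p/k)$. It remains to verify the ESC for every $I\subseteq\F_p$ with $|I|=k$.

Since $\zeta k\ge p^{1/2-\kappa}$, Corollary~\ref{cor:dens} allows us to apply Lemma~\ref{lem:dec} to the complement of $(P_p)_I$. Let $(\lambda_Q)$ be the resulting decomposition and $\xi=2\tau^2/(p+\sqrt p)$. We give the stable set $Q$ the coefficient $\xi\lambda_Q$. This reproduces all off-diagonal entries of $X_I$. As $\tau k\le\sqrt p$, each diagonal entry receives at most
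\begin{align*}
\frac{\xi k}2\le\frac{\tau^2k}{p}\le\frac{\tau}{\sqrt p}=X_{ii}.
\end{align*}
We complete the diagonal with stable sets of size one. The sum of all coefficients so far is at most the trace of $X_I$, which is $\tau k/\sqrt p\le1$. We give the remainder to the empty set and obtain $X_I\in\STAB^2((P_p)_I)$.
\end{proof}

\subsection{Improvement on higher levels}

Theorem~\ref{thm:char} also yields subgraphs with small stability number, and their ESCs cut off all solutions of large value. We count stable sets by the method of Alon and R\"odl~\cite{AR}.

\begin{thm}\label{thm:upper}
There are constants $c,C>0$ such that for all sufficiently large primes $p\equiv1\pmod4$ and all $\sqrt p\le k\le p^{1/2+c}$,
\begin{align*}
\frac pk\le z_k(P_p)\le C\,\frac{p\log p}k.
\end{align*}
\end{thm}

\begin{proof}
The lower bound is part of Theorem~\ref{thm:main}. Let $c=\kappa/2$, $s=p^{1/2-\kappa}$ and $j=\lceil20\kappa^{-1}\log p\rceil$. We count the sequences $v_1,\dots,v_j$ of distinct, pairwise non-adjacent vertices. Let $Y_i$ be the set of vertices that are distinct from and non-adjacent to $v_1,\dots,v_i$, so that $v_i\in Y_{i-1}$. Call step $i$ shrinking if $|Y_{i-1}|\ge s$ and $|Y_i|\le0.8|Y_{i-1}|$. At most $5\log p$ steps are shrinking.

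In any other step there are fewer than $s$ choices for $v_i$. This is clear if $|Y_{i-1}|<s$. Otherwise, $\sum_{y\in Y_{i-1}}\chi(v_i-y)\le-0.6|Y_{i-1}|$, and by Theorem~\ref{thm:char} fewer than $s$ vertices have this property. So there are at most $p^{5\log p}(2s)^j$ sequences. A uniformly random set $I$ of $k$ vertices contains on average at most
\begin{align*}
p^{5\log p}(2sk/p)^j\le p^{5\log p}(2p^{-\kappa/2})^j<1
\end{align*}
of them. Hence some $I$ with $|I|=k$ satisfies $\alpha((P_p)_I)<j$.

Translations are automorphisms of $P_p$. For every feasible solution on level $k$ and every $a\in\F_p$, the ESC for $I+a$ therefore gives $\sum_{i\in I+a}x_i\le j$. Summing over $a$ yields $k\,z_k(P_p)\le pj$.
\end{proof}

Together, the two theorems locate the end of the stagnation.

\begin{cor}\label{cor:level}
There is a constant $C$ such that for all sufficiently large primes $p\equiv1\pmod4$, the largest level $k$ with $z_k(P_p)=\vartheta(P_p)$ satisfies
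\begin{align*}
\lfloor\sqrt p\rfloor\le k\le C\sqrt p\log p.
\end{align*}
\end{cor}

\section{Conclusions and open questions}\label{sec:concl}

For Paley graphs of large prime order $p$, we extended the range in which the ESH equals the Lov\'asz theta function from about $\sqrt p/2$ to $\sqrt p$. We also determined $z_k(P_p)$ up to a factor of order $\log p$ for all levels up to $p^{1/2+c}$.

The main open question is the logarithmic gap in Corollary~\ref{cor:level}. We expect the upper bound to give the correct order, but we have not proved this. A natural first step would be to replace the factor $\frac12+\varepsilon$ in Theorem~\ref{thm:char} by a quantity that tends to zero. Our proof stops at $\frac12$, because the count that produces locators needs an error rate below $\frac14$.

Our arguments require $p$ to be extremely large. It would be interesting to find the smallest prime $p>13$ with $z_{\lfloor\sqrt p\rfloor}(P_p)=\sqrt p$.

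Finally, we used that the order is a prime, since Section~\ref{sec:char} works with degrees and numbers of derivatives that are almost as large as the field and must stay below its characteristic. For square orders $q$, all levels of the ESH equal $\sqrt q$, see~\cite{GP}. For $q=p^3,p^5,\dots$, our results do not extend the range of Gaar and Pucher.

\end{document}
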